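# How Far Is Distributionally Robust $k$-NN from Lipschitz Regularization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein robustness is commonly interpreted as a penalty on the Lipschitz norm. For the distributionally robust weighted $k$-nearest neighbor classifier, Zhu, Xie, Zhang, Gao and Xie state that the two problems are equivalent. We show that this fails for three or more classes, already in the Euclidean plane, and we characterize the feature spaces on which it holds. We then ask how large the discrepancy can be. For three classes, with any metric, sample and radii, the regularized value is at most $12/11$ times the minimax risk, and this constant is optimal. For any number of classes, the two values differ by at most $1/2$ in total error, and they can differ by more than $0.397$. The upper bounds come from rules that remove abstention from a Lipschitz classifier at small cost.

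## 1 Introduction

A classifier trained on a few samples should tolerate errors in the empirical class distributions. Zhu et al. [1] place a Wasserstein ball around each of $M$ classes and minimize the worst-case total error. They show that a weighted nearest neighbor rule attains the minimax risk $V$. To explain why this rule generalizes, they compare $V$ with the optimal value $L$ of empirical risk minimization with a Lipschitz penalty. Their Theorem 3 states that $L=V$, although the loss is not convex in the features.

A small example shows that the relation is more delicate. Let $y_1,y_2,y_3$ be the vertices of an equilateral triangle with center $x$ and circumradius $1$. Class $m$ has one sample at $x$ and two samples at each vertex other than $y_m$. All radii equal $2/5$. Then $L=2$, the risk of random guessing, whereas $V\le 9/5+\sqrt3/10<1.974$.

In this paper we ask how much is lost when the robust problem is replaced by the regularized one. The starting point is that robust classification is Lipschitz regularization over classifiers that may abstain (Lemma 1). Abstention is never useful precisely when every weighted median problem in the feature space is solved at one of its sites (Theorem 1). In general it can help, but only a little. For three classes the worst ratio $L/V$ is exactly $12/11$ (Theorem 2). For any $M$ we have $L\le V+1/2$, although both values range up to $M-1$ (Theorem 3).

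**Related work.** The inequality $V\le L$ is standard [2]. Equality for a fixed loss is known under convexity or growth conditions [3, 4, 5, 6], which do not cover optimization over all randomized classifiers. Lipschitz classifiers are analyzed in [7]. Transport duality for adversarial multi-class classification is developed in [8]. Lemma 1 is a routine form of this duality and uses the $c$-transform as in [1]. The obstruction in our example, three points around a center, is familiar from Lipschitz extension theory; see [9].

The constant $12/11$ is also the integrality gap of the simplex relaxation of three-terminal multiway cut, found by Karger et al. [10] and by Cunningham and Tang [11]. Our extremal instance lives on their hexagon. We also borrow from [10] the use of three random thresholds with a constant sum. Our problem differs in two ways, and we know no reduction in either direction. First, we map a solid simplex into one of its facets, whereas they randomly partition that facet. Second, each class has its own Lipschitz constant, so the problem is not symmetric. We handle the asymmetry with the joint mixability theorem of Wang and Wang [12].

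## 2 Robust and Regularized Classification

In this section we recall the two problems of [1] and write them with a common objective.

### 2.1 The two formulations

Let $(\Xi,c)$ be a metric space and let $\widehat\Xi\subset\Xi$ be the finite set of training features. Let $\widehat P_m$ be the empirical distribution of class $m$, and fix radii $\vartheta_m\ge0$. A *classifier* is a map $\pi$ from $\widehat\Xi$ to the probability simplex $\Delta_M$. We write $P(h)=\int h\,dP$, and $\|h\|$ for the Lipschitz constant of $h$ on $\widehat\Xi$.

Let $\mathcal P_m$ be the set of distributions on $\widehat\Xi$ within Wasserstein-1 distance $\vartheta_m$ of $\widehat P_m$. The minimax risk is
$$V=\min_\pi\ \max_{P_m\in\mathcal P_m}\ \sum_{m=1}^M P_m(1-\pi_m).\tag{1}$$
By [1, Theorem 2], this is also the minimax risk among weighted $k$-NN classifiers. The regularized problem is
$$L=\min_\pi R(\pi),\qquad R(\pi):=\sum_{m=1}^M\big\{\widehat P_m(1-\pi_m)+\vartheta_m\|\pi_m\|\big\}.\tag{2}$$
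Constant classifiers show that $L\le M-1$.

### 2.2 Abstaining classifiers

An *abstaining classifier* is a map $f:\widehat\Xi\to\mathbb R_+^M$ with $\sum_m f_m\le1$. The objective $R(f)$ counts abstention as an error.

**Lemma 1.** *The minimum of $R(f)$ over abstaining classifiers equals $V$. Every classifier $\pi\ge f$ has worst-case risk at most $R(f)$.*

Thus $L-V$ is the cost of assigning the unused probability while keeping the Lipschitz norms under control.

## 3 Theoretical Properties

In this section we compare $L$ and $V$. Proofs are given in Appendix A.

### 3.1 When the Two Problems Agree

**Theorem 1.** *Fix $M\ge2$ and a metric space $\Xi$. Then $L=V$ for all samples in $\Xi$ and all radii if and only if*
$$\min_{1\le j\le M}\sum_{m=1}^M\lambda_m c(y_j,y_m)\le\sum_{m=1}^M\lambda_m c(x,y_m)\tag{3}$$
*for all $x,y_1,\dots,y_M\in\Xi$ and all $\lambda\in\mathbb R_+^M$.*

Condition (3) holds for $M=2$, where one takes the heavier site. It holds for every $M$ on the real line and in ultrametric spaces, where one takes a weighted median and the site nearest to $x$, respectively. It fails in Euclidean $\mathbb R^d$ whenever $d\ge2$ and $M\ge3$.

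The example of Section 1 can be checked directly. The signed measure $\nu=\frac15(2\sum_j\delta_{y_j}-\delta_x)$ has mass one, and $\widehat P_m-\nu=\frac25(\delta_x-\delta_{y_m})$. Hence every classifier satisfies $R(\pi)\ge\sum_m(1-\nu(\pi_m))=2$. On the other hand, $f_m=c(\cdot,y_m)/(2\sqrt3)$ is an abstaining classifier with $R(f)=9/5+\sqrt3/10$.

The proof of [1, Theorem 3] assumes that each training point receives mass from the least favorable distributions. This is the step that fails, since the adversary may vacate a point.

### 3.2 The Sharp Constant for Three Classes

**Theorem 2.** *Let $M=3$. For every metric space, sample and choice of radii,*
$$V\le L\le\tfrac{12}{11}V.$$
*There are samples in $(\mathbb R^3,\|\cdot\|_\infty)$, with equal radii, for which $L=2$ and $V$ is arbitrarily close to $11/6$.*

In these samples the only solutions of (2) are constant. Together with Lemma 1, this gives the corresponding statement about the classifiers themselves.

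**Corollary 1.** *For three classes, every solution of (2) has worst-case risk at most $\frac{12}{11}V$, and at most $V+\frac16$. Neither constant can be reduced.*

### 3.3 Any Number of Classes

**Theorem 3.** *For every $M$, metric space, sample and choice of radii,*
$$L\le\min\big\{V+\tfrac12,\ \tfrac32V\big\}.$$
*For all sufficiently large $M$, some sample with equal radii has $L-V>0.397$. For every $M\ge3$, the supremum of $L/V$ over samples with equal radii is at least $12/11$.*

In terms of the average error per class, the largest discrepancy is therefore of exact order $1/M$. In this sense the equivalence proposed in [1] becomes true as the number of classes grows.

The Lipschitz estimate behind [1, Corollary 1] also survives up to a factor of two. A minimizer $f$ in Lemma 1 has $\vartheta_m\|f_m\|\le1$, since otherwise $f_m=0$ would do better. So $\pi_m=f_m+(1-\sum_jf_j)/M$ is a minimax classifier with $\|\pi_m\|\le2/\min_j\vartheta_j$.

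## 4 Proposed Completion Algorithm

The additive bound in Theorem 3 comes from a two-step procedure.

**Step 1.** [*Fit with abstention*] Minimize $R(f)$ over abstaining classifiers, which is a linear program. Choose positive numbers $\lambda_m\ge\|f_m\|$ and put $w_m=\lambda_m/\sum_j\lambda_j$.

**Step 2.** [*Complete*] At each $\xi\in\widehat\Xi$, find the scalar $d$ for which the numbers
$$\pi_m(\xi)=\frac12\int_0^2\max\{f_m(\xi),\,w_m(d+u)\}\,du-\frac{w_m}2\tag{4}$$
add up to one.

The output is a classifier with $\|\pi_m\|\le\lambda_m$ and $\pi_m\ge f_m-w_m/2$. The rule behind Theorem 2 also acts pointwise and is constructed in Appendix A.3.

## 5 Conclusion

Robust $k$-NN and Lipschitz regularization are different problems once there are three classes, but their values are always close. We have determined when they coincide for every $M$, and their worst ratio for $M=3$. We have not determined the best constants valid for all $M$. The additive one lies in $[0.397,\,0.5]$ and the multiplicative one in $[12/11,\,3/2]$. Our extremal samples use the maximum norm, so the constants for Euclidean features may be smaller.

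## Appendix A. Proofs for Sections 2 and 3

### A.1 Proof of Lemma 1 and Two Tools

*Proof of Lemma 1.* If $\pi\ge f$ and $P_m\in\mathcal P_m$, then
$$P_m(\pi_m)\ge P_m(f_m)\ge\widehat P_m(f_m)-\vartheta_m\|f_m\|.$$
This proves the second claim and $V\le\min R(f)$.

Conversely, let $\pi$ solve (1). Linear programming duality gives $\lambda_m\ge0$ such that
$$\min_{P_m\in\mathcal P_m}P_m(\pi_m)=\widehat P_m(f_m)-\lambda_m\vartheta_m,\qquad f_m(\xi):=\min_{\xi'\in\widehat\Xi}\{\pi_m(\xi')+\lambda_mc(\xi,\xi')\}.$$
Here $0\le f_m\le\pi_m$ and $\|f_m\|\le\lambda_m$, so $R(f)\le V$. ∎

The lower bounds use the following lemma.

**Lemma 2.** *Let $Q_1,\dots,Q_M$ be distributions on a finite metric space $X$. Let $\nu$ be a signed measure of mass one on $X$ such that*
$$|Q_m(h)-\nu(h)|\le\vartheta_m^0\|h\|\quad\text{for all }h\text{ and }m.$$
*Let $f$ be an abstaining classifier on $X$, and put $A=\sum_m\{Q_m(f_m)-\vartheta^0_m\|f_m\|\}$. For each $\varepsilon>0$ there is a sample with $\widehat\Xi=X$ and radii $\vartheta_m^0+\varepsilon$ for which $V\le M-A+O(\varepsilon)$, $L=M-1$, and only constant classifiers solve (2).*

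*Proof.* Choose $\widehat P_m$ with positive rational masses, at Wasserstein distance less than $\varepsilon$ from $Q_m$. Every classifier has $R(\pi)\ge\sum_m(1-\nu(\pi_m))=M-1$, with equality exactly when it is constant. Also $R(f)\le M-A+2\varepsilon\sum_m\|f_m\|$. ∎

Repeated features are not essential here. If the copies are moved apart by $O(\varepsilon)$, the argument still applies after enlarging the radii by $O(\varepsilon)$ and dividing a nonnegative Lipschitz extension of $f$ by $1+O(\varepsilon)$.

For the upper bounds, let $\lambda\in(0,\infty)^M$ and $D_\lambda=\{x\in\mathbb R_+^M:\lambda\cdot x\le1\}$. Call $T:D_\lambda\to\Delta_M$ a *$(C,g)$-completion* if each $T_m$ is $C\lambda_m$-Lipschitz in the maximum norm and
$$1-T_m(x)\le C(1-\lambda_mx_m)+g_m$$
for constants $g_m\ge0$ with $\sum_mg_m\le g$. The existence of such a map is unaffected by rescaling $\lambda$.

**Lemma 3.** *If a $(C,g)$-completion exists for every $\lambda$, then $L\le CV+g$. If some class $j$ is dominant, meaning $\lambda_j\ge\sum_{m\ne j}\lambda_m$, then a $(1,0)$-completion exists.*

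*Proof.* Take $f$ with $R(f)=V$ and $\lambda_m>\|f_m\|$. The map $\xi\mapsto(f_m(\xi)/\lambda_m)_m$ is $1$-Lipschitz into $D_\lambda$. Its composition $\pi$ with $T$ satisfies
$$R(\pi)\le C\sum_m\{\widehat P_m(1-f_m)+\vartheta_m\lambda_m\}+g.$$
Now let $\lambda_m\downarrow\|f_m\|$. For the second claim, take $T_m=\lambda_mx_m$ for $m\ne j$ and give the remainder to class $j$. ∎

### A.2 Proof of Theorem 1

*Sufficiency.* Take $f$ with $R(f)=V$ and put $\lambda_m=\|f_m\|$. Among abstaining classifiers $g\ge f$ with $\|g_m\|\le\lambda_m$, choose one that maximizes $\sum_{m,\xi}g_m(\xi)$. Let $\sigma=1-\sum_mg_m$. The function
$$x\mapsto\min_{y\in\widehat\Xi}\{g_m(y)+\sigma(y)+\lambda_mc(x,y)\}$$
is $\lambda_m$-Lipschitz and lies between $g_m$ and $g_m+\sigma$. By maximality it equals $g_m$.

Fix $x\in\widehat\Xi$ and let $y_m$ attain this minimum. Since $g_m$ is $\lambda_m$-Lipschitz, $\sigma(y_m)=0$. With the index $j$ given by (3),
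$$\sum_mg_m(x)\ge\sum_m\{g_m(y_m)+\lambda_mc(y_j,y_m)\}\ge\sum_mg_m(y_j)=1.$$
So $g$ is a classifier, and $L\le R(g)\le V$.

*Necessity.* Suppose (3) fails, and put $B_{jm}=c(y_j,y_m)-c(x,y_m)$. Let $J$ be a minimal nonempty index set carrying a probability vector $\lambda$ with $(B\lambda)_j>0$ for all $j\in J$. Since $B_{jj}\le0$, we have $|J|\ge2$.

Maximize $v$ over probability vectors $\lambda$ on $J$, subject to $(B\lambda)_j\ge v$ for $j\in J$. At an optimal vertex, $v>0$ and at least $|J|$ inequalities are tight. By minimality no $\lambda_j$ vanishes, so $(B\lambda)_j=v$ for every $j\in J$. Hence $\Phi=\sum_{m\in J}\lambda_mc(\cdot,y_m)$ takes a common value $\Phi_0>\Phi(x)$ at these $y_j$.

Apply Lemma 2 on $\{x\}\cup\{y_j:j\in J\}$ with
$$\nu=\frac{\sum_{j\in J}\delta_{y_j}-\delta_x}{|J|-1},\qquad Q_m=\frac{\sum_{j\in J\setminus\{m\}}\delta_{y_j}}{|J|-1},\qquad\vartheta_m^0=\frac{c(x,y_m)}{|J|-1},\qquad f_m=\frac{\lambda_mc(\cdot,y_m)}{\Phi_0}$$
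for $m\in J$. For $m\notin J$, copy $(Q_m,\vartheta_m^0)$ from a class in $J$ and set $f_m=0$. Then
$$A\ge\frac{|J|-\Phi(x)/\Phi_0}{|J|-1}>1,$$
so $V<L$ for small $\varepsilon$. ∎

### A.3 Proof of Theorem 2

The upper bound rests on two lemmas. The first reduces the construction of a completion to conditions on three functions of two variables. The second constructs these functions.

Throughout, $\{i,j,k\}=\{1,2,3\}$ and $\mathbf e_k$ is a coordinate vector. By Lemma 3 we may assume that no class is dominant. After relabeling and scaling,
$$\lambda_k=\beta_i+\beta_j,\qquad\beta_1\ge\beta_2\ge\beta_3>0,\qquad\beta_1+\beta_2+\beta_3=1.$$
Define
$$r_k=\min\Big\{\frac{\beta_i}{\beta_j},\frac{\beta_j}{\beta_i}\Big\},\qquad b_k=\frac{\beta_k}{\beta_i}+\frac{\beta_k}{\beta_j},\qquad N=\frac{\lambda_1\lambda_2\lambda_3}{\beta_1\beta_2\beta_3}.$$
Then $N=2+\sum_kb_k=2+\sum_k(r_k+1/r_k)\ge8$. Put
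$$s=\min\{1,N/12\},\qquad\mu=1-s\in[0,\tfrac13],$$
$$u_k=1+s+\mu r_k,\qquad\kappa=1+s+\mu\sum_kr_k,\qquad a=\kappa+2s.$$
We use the affine coordinates
$$\eta_k(x)=u_k+b_k-\beta_k(x_i+x_j),\qquad\text{which satisfy}\qquad\sum_k\eta_k(x)=a+N-\lambda\cdot x.$$
Let $\Gamma=\{x\ge0:\lambda\cdot x=N\}$. This triangle has vertices $v_k=(N/\lambda_k)\mathbf e_k$ and sides $\Gamma_k=\Gamma\cap\{x_k=0\}$.

**Lemma 4.** *For each $k$, let $K_k(\eta)$ depend only on $(\eta_i,\eta_j)$, and be nondecreasing and $1$-Lipschitz in each of them. Suppose that:*

*(a) the function $E=\sum_kK_k-\sum_k\eta_k+\kappa$ is nondecreasing in each variable on the half-space $\sum_k\eta_k\ge a$, and vanishes on its boundary;*

*(b) $K_k(\eta(x))\ge0$ on $\Gamma$, and $K_k(\eta(x))\ge s$ on $\Gamma_k$.*

*Then a $(12/11,0)$-completion exists.*

*Proof.* Let $H=\{x\in\mathbb R^3:\lambda\cdot x\le N\}$. For $x\in H$ put $\bar\tau=N-\lambda\cdot x$. By (a), the equation
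$$E(\eta(x)-\tau\beta)=\tau$$
has a unique solution $\tau\in[0,\bar\tau]$. Set
$$\hat\eta=\eta(x)-\tau\beta,\qquad U_k(x)=\lambda_kx_k-s+K_k(\hat\eta).$$
The equation says that $\sum_kK_k(\hat\eta)=\sum_k\eta_k(x)-\kappa$. Therefore $\sum_kU_k=N-s$.

*Lipschitz bound.* Up to sign, the vertices of the unit cube are $-\mathbf 1$ and $\mathbf d_k=\mathbf e_k-\mathbf e_i-\mathbf e_j$. Move $x$ by $h\ge0$ times one of these four vectors, and write $\Delta$ for the resulting increments.

A move along $\mathbf d_k$ raises $\eta_k$ by $2h\beta_k$ and fixes $\eta_i,\eta_j$. A move along $-\mathbf 1$ raises $\eta$ by $2h\beta$. In both cases $0\le\Delta\tau\le2h$. Indeed, $\Delta\tau<0$ would raise every coordinate of $\hat\eta$, and $\Delta\tau>2h$ would lower every coordinate. Either contradicts $\Delta E=\Delta\tau$.

Along $-\mathbf 1$ we get $0\le\Delta K_k\le2h\lambda_k$, so $|\Delta U_k|\le h\lambda_k$.

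Along $\mathbf d_k$, the coordinate $\hat\eta_k$ rises by at most $2h\beta_k$, while $\hat\eta_i$ and $\hat\eta_j$ fall by at most $2h\beta_i$ and $2h\beta_j$. Thus
$$-2h\lambda_k\le\Delta K_k\le0,\qquad\Delta K_i\le2h\beta_k,\qquad\Delta K_j\le2h\beta_k.\tag{5}$$
These three increments add up to $2h\beta_k$, which forces $\Delta K_i,\Delta K_j\ge0$. Since $\beta_k\le\lambda_i,\lambda_j$, we obtain $|\Delta U_m|\le h\lambda_m$ for all $m$.

Any difference $x'-x$ is a nonnegative combination of cube vertices with total weight $\|x'-x\|_\infty$. Taking first the steps that decrease $\lambda\cdot x$ keeps the path inside $H$. Hence $U_m$ is $\lambda_m$-Lipschitz on $H$.

*Lower bounds.* Let $x\in H$ with $x\ge0$. The point $x+\bar\tau\mathbf 1/2$ lies in $\Gamma$ and has coordinates $\eta(x)-\bar\tau\beta\le\hat\eta$. So (b) gives $U_k\ge\lambda_kx_k-s$.

Next we show $U_k\ge0$. We have $\mathbf d_i+\mathbf d_j=-2\mathbf e_k$. By (5), the moves $h\mathbf d_i$ and $h\mathbf d_j$ together change $U_k$ by at most $-2h\lambda_k+2h\beta_i+2h\beta_j=0$. We may therefore assume $x_k=0$.

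The function $E$ is $1$-Lipschitz in each variable, so $\tau=E(\hat\eta)\le\bar\tau-\tau$. The point $x^*=x+h(\mathbf e_i+\mathbf e_j)$ lies on $\Gamma_k$ when $h=\bar\tau/(1+\beta_k)$, and then $h\ge\bar\tau/2\ge\tau$. Hence $\eta_i(x^*)\le\hat\eta_i$ and $\eta_j(x^*)\le\hat\eta_j$. By (b), $K_k(\hat\eta)\ge s$, that is, $U_k\ge0$.

It follows that $T(x)=U(Nx)/(N-s)$ is a $(C,0)$-completion with $C=N/(N-s)\le12/11$. ∎

The next lemma uses the following case of the theorem of Wang and Wang [12] on monotone densities. Its discrete analogue is [13, Theorem 4].

> If three distributions on $[0,a]$ have nonincreasing densities and their means add up to $a$, then they are the marginals of a random vector $Z$ with $Z_1+Z_2+Z_3=a$.

**Lemma 5.** *Functions $K_1,K_2,K_3$ satisfying the hypotheses of Lemma 4 exist.*

*Proof.* **Step 1: elementary estimates.** For $r=r_k$ we claim
$$\mu\le r,\qquad\delta_k:=\mu(1/r-r)\le s.\tag{6}$$
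This is clear if $\mu=0$. Otherwise $12s=N\ge6+r+1/r$. Hence $12\mu\le6-r-1/r\le12r$, and
$$12\delta_k\le(6-r-1/r)(1/r-r)\le(3-r)^2\le9-5r\le6+r+1/r\le12s.$$

Put $\alpha_k=s(1-r_k)$. Substitution gives
$$\eta_k(v_k)=u_k+b_k,\qquad\eta_k(v_j)=u_k-\frac{\lambda_k}{\beta_i}=s+\mu r_k-\frac{\beta_j}{\beta_i}.\tag{7}$$
In particular, $\eta_k(v_j)=\alpha_k$ if $j>i$, and $\eta_k(v_j)\le0$ if $j<i$.

**Step 2: functions of one variable.** For $j\ne k$, with $i$ the third index, define
$$\theta_{jk}=\frac{\beta_i}{\lambda_k},\qquad\epsilon_{jk}=\theta_{jk}\Big(1-\frac{\beta_j}{\beta_k}\Big)_+,\qquad h_{jk}=u_k-\frac{\mu}{\theta_{jk}},\qquad\ell_k=u_k+\mu b_k,$$
$$\phi_{jk}(z)=\epsilon_{jk}(z-h_{jk})_++(\theta_{jk}-\epsilon_{jk})(z-\ell_k)_++\mathbb 1\{j>i\}\min(z,0).$$
Also put
$$F_k(z)=z-\phi_{ik}(z)-\phi_{jk}(z),\qquad\ell_k'=\min\{a,\eta_k(v_k)\}.$$
We verify four properties.

- **(P1)** $\phi_{jk}$ is nondecreasing, convex on $[0,\infty)$, zero on $[0,\alpha_k]$, and equal to $\mathbb 1\{j>i\}z$ for $z\le0$.
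- **(P2)** $\phi_{jk}(\eta_k(v_k))=\beta_k/\beta_j-\mu r_i$.
- **(P3)** $\phi_{ji}(\eta_i)+\phi_{jk}(\eta_k)\ge0$ on $\Gamma$.
- **(P4)** $F_k$ is zero on $(-\infty,0]$, concave and nondecreasing on $[0,\infty)$, and equal to $\kappa$ on $[\ell'_k,\infty)$.

By (6), $h_{jk}-\alpha_k\ge(1+r_k)(1-\mu/r_k)\ge0$. Since also $h_{jk}\le\ell_k$, (P1) follows.

The identity $\theta_{jk}b_k=\beta_k/\beta_j$ gives
$$\epsilon_{jk}(\ell_k-h_{jk})=\mu(\beta_k/\beta_j-r_i).\tag{8}$$
Adding $\theta_{jk}(u_k+b_k-\ell_k)=s\beta_k/\beta_j$ proves (P2).

For (P3), suppose that one term, say $\phi_{ji}(\eta_i)$, is negative. Then $j>k$ and this term equals $\eta_i$. By (7), the affine function $\eta_i+\epsilon_{jk}(\eta_k-h_{jk})$ vanishes at $v_j$ and $v_k$. At $v_i$ it equals
$$u_i+b_i+(1-r_i)(\mu-\beta_i/\beta_j)>0.$$
It is therefore nonnegative on $\Gamma$. It follows that $\eta_k>h_{jk}\ge0$ and $\phi_{jk}(\eta_k)\ge-\eta_i$, which proves (P3).

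Since $\theta_{ik}+\theta_{jk}=1$, the function $F_k$ is constant beyond $\ell_k$. By (P2) its value there is $u_k+\mu(r_i+r_j)=\kappa$. Moreover,
$$\ell_1-\kappa=\delta_2+\delta_3,\qquad\ell_2-\kappa=\delta_1,\qquad\ell_3=\kappa.\tag{9}$$
By (6), $\ell_k\le a$, so $\ell_k\le\ell'_k$. The rest of (P4) follows from (P1).

**Step 3: matching the means.** Suppose $\mu>0$, so that $N=12s<12$. We modify the $\phi_{jk}$, preserving (P1)–(P4), so that
$$I:=\sum_k\int z\,dF_k(z)=a\kappa.$$

First consider the functions of Step 2. For $j>k$ write $t_i=\ell_k-h_{jk}$, so that (8) reads $\epsilon_{jk}t_i=\delta_i$. We have
$$2\int z\,dF_k=\ell_k^2-\sum_{j>k}\epsilon_{jk}(\ell_k^2-h_{jk}^2)=\kappa^2-(\ell_k-\kappa)^2+\sum_{j>k}\delta_it_i,$$
where $i$ is the third index in each term. Put $p=\beta_2/\beta_1$ and $q=\beta_3/\beta_2$. Then $(r_1,r_2,r_3)=(q,pq,p)$ and
$$N=\frac{(1+p)(1+q)(1+pq)}{pq},\qquad\kappa-2s=\mu(1+p)(1+q),$$
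$$t_1=\mu(1+\tfrac1q)(1+pq),\qquad t_2=\mu(1+\tfrac1{pq})(1+q),\qquad t_3=\mu(1+\tfrac1p)(1+\tfrac1q).$$
Expanding gives the two identities
$$\delta_2t_2+\delta_3t_3-(\delta_2+\delta_3)^2=\mu^2N(2-p-pq),$$
$$\delta_1t_1-\delta_1^2+(\kappa-2s)^2=\mu^2N(p+pq).$$
Using (9) and $3\kappa^2-2a\kappa=(\kappa-2s)^2-4s^2$, we conclude that
$$2(I-a\kappa)=2\mu^2N-4s^2=4s(6\mu^2-s)\le0,$$
because $\mu\le1/3$ and $s\ge2/3$.

Next, replace each $\phi_{jk}$ on $[\alpha_k,\ell'_k]$ by its chord. This only increases $\phi_{jk}$, and it preserves (P1)–(P4). For the new functions,
$$2I=\sum_k\{\kappa(\alpha_k+\ell_k')-\alpha_k\ell_k'\}.$$
By (7) and $\sum_m\eta_m(v_k)=a$,
$$\ell_1'=a,\qquad\ell_2'\ge a-\alpha_3,\qquad\ell_3'=a-\alpha_1-\alpha_2.$$
So $\sum_k(\alpha_k+\ell'_k)\ge3a$. Also $\sum_k r_k+9/\sum_k r_k\le N-2<10$, which gives $\sum_k r_k>1$. Thus $\sum_k\alpha_k\le2s\le\kappa$, and
$$2I\ge3a\kappa-a\kappa=2a\kappa.$$

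Properties (P1)–(P4) are preserved by convex combinations, and $I$ is affine in the $\phi_{jk}$. Some convex combination of the two choices therefore has $I=a\kappa$.

**Step 4: functions of two variables.** We construct nonnegative $G_k(\eta_i,\eta_j)$ with the following properties, where $F_m$ stands for $F_m(\eta_m)$.

- **(G1)** Each increment of $G_k$ in $\eta_i$ lies between $0$ and the increment of $F_i$, and likewise for $\eta_j$.
- **(G2)** $G_k\ge F_i+F_j-\kappa$.
- **(G3)** $\sum_kG_k-\sum_kF_k+\kappa$ is nondecreasing on $\{\sum_k\eta_k\ge a\}$ and vanishes on its boundary.

If $\mu>0$, the quoted theorem gives $Z$ with marginal distribution functions $F_k/\kappa$ and $\sum_kZ_k=a$. Put
$$G_k=\kappa\,\mathbb P(Z_i<\eta_i,\ Z_j<\eta_j).$$
Then (G1) and (G2) are immediate. If $\sum_k\eta_k\ge a$, then almost surely $Z_k<\eta_k$ for some $k$. By inclusion–exclusion, the expression in (G3) equals $\kappa\,\mathbb P(Z_k<\eta_k\text{ for all }k)$. This proves (G3).

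If $\mu=0$, then $\kappa=2$, $a=4$ and $F_k(z)=\min\{z_+,2\}$. Put $G_k=(F_i+F_j-2)_+$, which satisfies (G1) and (G2). If $\sum_k\eta_k\ge4$, then either some $F_k=2$ or $\sum_kF_k\ge4$. In both cases the expression in (G3) equals $(\sum_kF_k-4)_+$. On the boundary $\sum_kF_k\le4$, since either some $\eta_k\le0$ or $F_k\le\eta_k$ for all $k$. This proves (G3).

**Step 5: conclusion.** Define
$$K_k=G_k(\eta_i,\eta_j)+\phi_{ki}(\eta_i)+\phi_{kj}(\eta_j).$$
The nondecreasing functions $F_i,\phi_{ki},\phi_{ji}$ add up to the identity. So (G1) shows that $K_k$ is nondecreasing and $1$-Lipschitz in each variable. Condition (a) is (G3), and (P3) gives $K_k\ge0$ on $\Gamma$.

Finally, on $\Gamma$, (G2) gives
$$K_k\ge2s-S_k,\qquad S_k:=\eta_k+\phi_{ji}(\eta_i)+\phi_{ij}(\eta_j).$$
We claim that $S_k$ is convex on the side $\Gamma_k=[v_i,v_j]$. If $j<k$, then $\phi_{ji}$ is convex on $\mathbb R$. If $j>k$, then $\eta_i\ge0$ on this side by (7), so (P1) applies. The other term is symmetric.

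At $v_i$, (7) and (P2) give $\eta_k+\phi_{ji}(\eta_i)=s$. Also $\eta_j(v_i)\le\alpha_j$, so $\phi_{ij}(\eta_j)\le0$. Thus $S_k(v_i)\le s$, and likewise $S_k(v_j)\le s$. By convexity $K_k\ge s$ on $\Gamma_k$, which completes (b). ∎

*Proof of Theorem 2 and Corollary 1.* Lemmas 3–5 give $L\le\frac{12}{11}V$. Hence also $L-V\le L/12\le1/6$.

For sharpness, consider
$$\mathcal A=\Big\{x\in\mathbb Z^3:0\le x_k\le2n,\ \sum_kx_k=3n\Big\},\qquad\mathcal B=\Big\{y\in\mathbb Z^3:1\le y_k\le2n,\ \sum_ky_k=3n+1\Big\}.$$
The hexagon $\mathcal A$ has $3n^2+3n+1$ points and contains $\mathcal B-\mathbf e_k$. The difference $\mathcal A_k=\mathcal A\setminus(\mathcal B-\mathbf e_k)$ consists of the three consecutive sides $x_i=0$, $x_k=2n$ and $x_j=0$. So $|\mathcal A_k|=3n+1$ and $|\mathcal B|=3n^2$.

Let $X=\mathcal A\cup(\mathcal B-\frac12\mathbf 1)$ with the maximum norm. Let $Q_k$ be uniform on $\mathcal A_k$, and put
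$$\nu=\frac1{3n+1}\Big(\sum_{x\in\mathcal A}\delta_x-\sum_{y\in\mathcal B}\delta_{y-\mathbf 1/2}\Big).$$
Then
$$Q_k-\nu=\frac1{3n+1}\sum_{y\in\mathcal B}\big(\delta_{y-\mathbf 1/2}-\delta_{y-\mathbf e_k}\big).$$
The paired points are at distance $1/2$, so Lemma 2 applies with $\vartheta_k^0=3n^2/(6n+2)$.

Take $f_k(x)=x_k/(3n)$. Then $Q_k(f_k)-\vartheta^0_k\|f_k\|=\nu(f_k)$. Since $\sum_kf_k$ equals $1$ on $\mathcal A$ and $1-\frac1{6n}$ on the remaining points,
$$A=1+\frac n{6n+2}\longrightarrow\frac76.$$
Lemma 2 gives samples in which $L=2$, only constant classifiers solve (2), and $V\le11/6+o(1)$. Constant classifiers have risk $2$, which proves the sharpness claims in both statements. ∎

### A.4 Proof of Theorem 3

*Additive upper bound.* We show that (4) defines a $(1,\frac12)$-completion. Normalize $\sum_m\lambda_m=1$ and put
$$Y(z,d)=\frac12\int_0^2\max\{z,d+u\}\,du-\frac12,\qquad p(z,d)=\min\Big\{1,\frac{(d+2-z)_+}2\Big\}.$$
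The function $Y$ is $C^1$, with $\partial_dY=p$ and $\partial_zY=1-p$. It satisfies $Y\ge z-\frac12$, and $Y=z+p^2-\frac12$ when $z\ge d$.

For $x\in D_\lambda$, the equation $\sum_m\lambda_mY(x_m,d)=1$ has a solution by the intermediate value theorem. Write $p_m=p(x_m,d)$. At any solution,
$$\bar p:=\sum_m\lambda_mp_m\ge\tfrac12.$$
For $d\ge0$ this follows from $p_m\ge1-x_m/2$. For $d<0$ we have $x_m>d$ for all $m$, and hence
$$\bar p\ge\sum_m\lambda_mp_m^2=\tfrac32-\lambda\cdot x\ge\tfrac12.$$

The solution $d(x)$ is therefore unique. The implicit function theorem gives $\|\nabla d\|_1=(1-\bar p)/\bar p\le1$. Since $D_\lambda$ is convex, $T_m(x)=\lambda_mY(x_m,d(x))$ is $\lambda_m$-Lipschitz. It satisfies $T_m\ge\lambda_mx_m-\lambda_m/2$.

It remains to check nonnegativity. We have $Y(x_m,d)\le Y(0,d)+x_m$. Averaging gives $1\le Y(0,d)+1$, so $Y(x_m,d)\ge Y(0,d)\ge0$. Lemma 3 now yields $L\le V+\frac12$.

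*Multiplicative upper bound.* We may assume that no class is dominant. Put $z_m=\frac32\lambda_mx_m-\frac12$. For every nonempty set $S$ we have $\sum_{m\in S}z_m\le(3-|S|)/2$. In particular $\sum_m(z_m)_+\le1$, so there is $t\ge0$ for which the numbers
$$T_m=\max\{z_m,\lambda_mt\}$$
add up to one.

Let $S=\{m:z_m\ge\lambda_mt\}$ and $\lambda(S)=\sum_{m\in S}\lambda_m$. We claim $\lambda(S)\le\lambda(S^c)$. For $|S|\le1$ this holds because no class is dominant. For $|S|\ge2$,
$$t\lambda(S)\le\sum_{m\in S}z_m\le\tfrac12\le t\lambda(S^c).$$

In particular $S^c\ne\emptyset$, so $t$ is unique and depends continuously on $x$. At each point it equals one of the finitely many affine functions $(1-\sum_{m\in S}z_m)/\lambda(S^c)$ with $\lambda(S)\le\lambda(S^c)$. Each of these is $\frac32$-Lipschitz, and hence so is $t$. Thus $T$ is a $(\frac32,0)$-completion.

*Additive lower bound.* Fix positive integers $n,b$ and put $q=b/(b+1)$. Let $W_1,\dots,W_M$ be independent variables on $\{0,\dots,n\}$ with $\mathbb P(W_m\le k)=q^{n-k}$. Comparing distribution functions gives
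$$(1+b)\operatorname{Law}(W_1)-b\operatorname{Law}\big((W_1-1)_+\big)=\delta_n.$$
Also $\mathbb EW_1=n-b(1-q^n)$.

Let $W^{(m)}$ be $W$ with its $m$th coordinate replaced by $(W_m-1)_+$. Let $Z=(W-\frac12\mathbf 1)_+$, taken coordinatewise. Put
$$Q_m=(1+b)\operatorname{Law}(W)-b\operatorname{Law}(W^{(m)}),\qquad\nu=(1+b)\operatorname{Law}(W)-b\operatorname{Law}(Z).$$
Then $Q_m$ is a probability distribution, namely the law of $W$ with its $m$th coordinate replaced by $n$. Moreover $\|Z-W^{(m)}\|_\infty\le\frac12$.

Let $B=M\,\mathbb EW_1+M^{2/3}$. Push all these measures forward by the map that fixes $x$ when $\sum_mx_m\le B$ and sends it to $0$ otherwise. As $M\to\infty$ with $n,b$ fixed, Chebyshev's inequality gives $\sum_mW_m\le B-n$ with probability $1-o(1)$. All points lie in $[0,n]^M$, whose diameter in the maximum norm is $n$. So Lemma 2 applies with a common value $\vartheta_m^0=b/2+o(1)$ and with $f_m(x)=x_m/B$. It gives
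$$A\ge\frac{n-b/2}{n-b(1-q^n)}-o(1).$$
Take $n=5b/4$, with $b$ a large multiple of $4$. As $b\to\infty$, the fraction tends to $3/(1+4e^{-5/4})=1.3979\ldots$. Fixing a large $b$, we obtain $L-V\ge A-1-O(\varepsilon)>0.397$ for all large $M$ and sufficiently small $\varepsilon$.

*Multiplicative lower bound.* Start from the three-class sample of A.3, with its common radius $\vartheta$ and signed measure $\nu$. Give each further class the same radius and one new sample point, at a large distance $D$ from all other points.

Extend $f_1,f_2,f_3$ by zero, and use the indicators of the new points for the new classes. This increases $R(f)$ by $O(1/D)$. On the other hand, every classifier satisfies
$$R(\pi)\ge\sum_{k\le3}(1-\nu(\pi_k))+\sum_{m>3}\vartheta\|\pi_m\|=2+\sum_{m>3}\{\nu(\pi_m)+\vartheta\|\pi_m\|\}\ge2+\sum_{m>3}\widehat P_1(\pi_m)\ge2.$$
Letting $D\to\infty$ shows that the supremum of $L/V$ is at least $12/11$. ∎
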